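# Concept Tracking with Reversible Random Drift and Optimal Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classification problems have a target concept that changes while it is being learned. If the target belongs to a class of VC dimension $d$ and an adversary moves it by $\Delta$ per step, the optimal error is known to be of order $\sqrt{d\Delta}$. Targets that move at random are expected to be easier to track. However, existing analyses of random drift cover only particular classes, input distributions, and dynamics. This paper determines the minimax error when the target is driven by an unknown stationary reversible Markov chain with root-mean-square step $\Delta$. For every class of VC dimension $d\ge2$, the minimax error at time $T$ is $\min\{1,\,d/T+(d\Delta)^{2/3}\}$ up to universal constants, with no logarithmic factors. The result rests on a new geometric property of VC classes: in $t$ steps, such a target travels an expected distance $O(\Delta\sqrt{dt})$.

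## 1 Introduction

In many learning scenarios the rule that labels the data changes over time. For instance, the preferences of a user and the traits of fraudulent transactions evolve while examples are being collected. A learner that tracks such a target has to balance two sources of error. A long window of past examples reduces the sampling error, while a short window reduces the effect of outdated labels.

This balance depends on how far the target travels during the window. An adversary that takes steps of size $\Delta$ can cover a distance $t\Delta$ in $t$ steps. A random walk on a line covers only about $\Delta\sqrt t$, which allows longer windows and smaller errors. However, concept classes are subsets of $L_1$, where random steps need not cancel. A random walk on a large hypercube moves away from its starting point at linear speed for a long time. The benefit of random drift therefore depends on the geometry of the class, and it is not evident that the VC dimension determines it.

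**Related work:** The theory of concept drift goes back to Kuh et al. (1991), Bartlett (1992), and Helmbold and Long (1994). Helmbold and Long obtained error $\sqrt{d\Delta}$ up to a logarithmic factor, and a lower bound of this order for halfspaces and rectangles. Long (1999) removed the logarithm. Later work addresses finer measures of drift (Mohri and Muñoz Medina, 2012), unknown drift rates (Hanneke et al., 2015; Mazzetto and Upfal, 2023), and efficient algorithms (Ma et al., 2026). These guarantees either add up the sizes of the steps or are stated in terms of the net change over a window. They do not bound the net change that random drift produces.

Random drift has been studied for about as long, but in specific models. Statistical mechanics calculations for a perceptron with isotropic inputs and a randomly rotating target give an optimal error that scales as $\Delta^{2/3}$ (Biehl and Schwarze, 1993; Kinouchi and Caticha, 1993). We also recall a lower bound of this order for randomly rotating half-planes from the thesis of Yang (2013). Jeong et al. (2025) give an asymptotic analysis of random shifts in smooth parametric models. To our knowledge, the distribution-free rate for general classes has remained open, and no bound better than the adversarial one has been published for them.

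The displacement of reversible chains in metric spaces is the subject of Markov type (Ball, 1992). Square-root displacement holds in trees and in $L_p$ for $2\le p<\infty$ (Naor et al., 2006), and in planar graphs (Ding et al., 2013). It fails in $L_1$. These results can be applied to an $\varepsilon$-cover of a VC class, but doing so loses a factor $\sqrt{\log(1/\varepsilon)}$, which diverges even for a fixed class.

**Our contribution:** We obtain the counterpart of Long's theorem for reversible random drift. The results are the following.

- We prove that the minimax error is of order $\min\{1,d/T+(d\Delta)^{2/3}\}$ for every class of VC dimension $d\ge2$ (Theorems 6 and 7). The drift that can be tolerated at error $\varepsilon$ is thus $\Theta(\varepsilon^{3/2}/d)$, compared with $\Theta(\varepsilon^2/d)$ in the adversarial worst case.
- We prove that the expected displacement after $t$ steps is $O(\Delta\sqrt{dt})$ for every input distribution (Theorem 5). This follows from a new smoothing inequality for one-inclusion graphs (Theorem 4).
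- We show that the long-run rate is attained without knowledge of $\Delta$, and that VC classes have Markov type 2 with constant $O(\sqrt d)$ (Corollaries 8 and 9).

Section 2 formulates the problem, and Section 3 describes the tracking method. Section 4 proves the smoothing inequality, which Section 5 uses to obtain the optimal rate. Section 6 presents the two extensions and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section fixes the notation, states the tracking problem, and recalls two classical facts about VC classes.

**Notation.** Logarithms are natural, and $\mathbb I\{\cdot\}$ is the indicator function. For a finite index set $I$, a set $V\subseteq\{0,1\}^I$, and $A\subseteq I$, we write $V|_A$ for the set of restrictions to $A$ of the vectors in $V$. The VC dimension of $V$ is the largest $|A|$ such that $V|_A=\{0,1\}^A$. The *trace* of a classifier $h$ on $x_1,\dots,x_n$ is the vector $(h(x_1),\dots,h(x_n))$. Table 1 collects the recurring symbols.

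*Table 1: Recurring symbols.*

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $d$ | concept class and its VC dimension, $1\le d<\infty$ |
| $\mu$ | distribution of the instances |
| $\rho(h,g)=\mu\{x:h(x)\ne g(x)\}$ | distance between concepts |
| $\xi_t$, $h_t$ | hidden state and target at time $t$ |
| $\Delta$ | bound on the root-mean-square step |
| $\mathcal G=(V,p,c)$ | one-inclusion graph with vertex masses $p$ and edge weights $c$ |
| $W$, $\Gamma(\mathcal G)$ | total edge weight and smoothing cost |

### 2.1 Problem formulation

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{0,1\}$ that satisfies the usual measurability conditions. The instances $X_1,X_2,\dots$ are i.i.d. with an unknown distribution $\mu$, and the labels are $Y_t=h_t(X_t)$. At time $T$, the learner receives $(X_t,Y_t)_{t<T}$ and $X_T$, and outputs a possibly randomized prediction $\widehat Y_T$.

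The target $h_t\in\mathcal H$ is a fixed function of a hidden state $\xi_t$, and the states are independent of the instances. We assume that

$$
(\xi_t)\text{ is a stationary reversible Markov chain and }\ \mathbb E\,\rho(h_0,h_1)^2\le\Delta^2. \tag{Rev}
$$

Reversibility means that $(\xi_0,\xi_1)$ and $(\xi_1,\xi_0)$ have the same law. The state space, the transition kernel, and the map from states to targets are arbitrary and unknown. The minimax error is

$$
\mathcal E_T(\mathcal H,\Delta)=\inf_{\text{learners}}\ \sup\ \mathbb P\{\widehat Y_T\ne Y_T\},
$$

where the supremum is over all $\mu$ and all target processes that satisfy (Rev).

### 2.2 One-inclusion graphs

The *one-inclusion graph* of $V\subseteq\{0,1\}^I$ joins two vectors of $V$ if they differ in exactly one coordinate. For an edge $e$, this coordinate is its *direction* $i(e)$. The endpoints at which that coordinate equals $0$ and $1$ are denoted by $e^-$ and $e^+$, and we write $\nabla_ef=f(e^+)-f(e^-)$.

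If $V$ has VC dimension at most $d$, the following facts hold.

- **Sauer's lemma** (Sauer, 1972). If $|A|=k$, then $V|_A$ has at most $\sum_{j\le d}\binom kj$ elements. This sum is at most $(ek/d)^d$ for $k\ge d$.
- **Orientations** (Haussler et al., 1994). The edges can be oriented so that every vertex has out-degree at most $d$.

## 3 Tracking randomly drifting concepts

This section discusses assumption (Rev) and reduces tracking to a bound on the displacement of the target.

### 3.1 Reversible drift

Assumption (Rev) describes drift with no preferred direction of time. It covers a halfspace whose normal vector performs an isotropic random walk, and a conjunction whose literals are resampled at random. More generally, it covers any classifier whose parameters follow a stationary Metropolis or Glauber chain. Since the state is hidden, the sequence of targets need not itself be Markov.

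The upper bounds on the error use reversibility through one standard inequality (Ball, 1992). For every bounded real function $\phi$ of the state,

$$
\mathbb E\big(\phi(\xi_t)-\phi(\xi_0)\big)^2\le t\,\mathbb E\big(\phi(\xi_1)-\phi(\xi_0)\big)^2. \tag{1}
$$

Indeed, the transition operator $K$ is a self-adjoint contraction on $L_2$ of the stationary law. The left side equals $2\langle\phi,(\mathrm{Id}-K^t)\phi\rangle$, and $1-s^t\le t(1-s)$ for $s\in[-1,1]$.

Applying (1) to the label of each instance gives only $\mathbb E\rho(h_0,h_t)\le t\Delta$, which is the adversarial bound. The reason is that the square of a binary change equals its absolute value. We will instead apply (1) to real-valued approximations of the labels that change gradually.

### 3.2 Tracking method

We use a noise-tolerant one-inclusion predictor on a sliding window. The predictor and the exchange argument in its analysis follow Long (1999).

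Given instances $x_1,\dots,x_m$, let $V\subseteq\{0,1\}^m$ be the set of traces of $\mathcal H$. Let $V_k$ be the set of vectors within Hamming distance $k$ of $V$. For each $k\ge0$, fix an orientation of the one-inclusion graph of $V_k$ with the smallest maximum out-degree. Each edge of the cube $\{0,1\}^m$ is then oriented as in the first $V_k$ that contains both of its endpoints.

**Algorithm 1: Prediction at time $T$ with window $m\le T$**

1. List $X_{T-m+1},\dots,X_T$ in uniformly random order, and orient the cube as above.
2. Find the edge whose two endpoints agree with the $m-1$ observed labels.
3. Output the label that the head of this edge assigns to $X_T$.

The next result bounds the error of this method by the average displacement over the window.

**Theorem 1.** *For any sequence of targets in $\mathcal H$ that is independent of the instances, Algorithm 1 satisfies*

$$
\mathbb P\{\widehat Y_T\ne Y_T\}\le\frac{15d}{m}+\frac{12}{m}\sum_{t=T-m+1}^{T}\mathbb E\,\rho(h_t,h_T). \tag{2}
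$$

*Proof.* See Appendix A. ∎

With linear displacement, the best window in (2) gives the adversarial rate $\sqrt{d\Delta}$. The next two sections show that the displacement is much smaller under (Rev).

## 4 Smoothing labels on one-inclusion graphs

This section shows that all the coordinates of a VC class can be approximated, at a small total cost, by functions that vary slowly along edges.

A *weighted graph* $\mathcal G=(V,p,c)$ consists of a nonempty set $V\subseteq\{0,1\}^I$, a probability vector $p$ on $V$, and weights $c_e\ge0$ on the edges of the one-inclusion graph. Its total weight is $W=\sum_ec_e$. For $i\in I$ and $f:V\to\mathbb R$, define

$$
Q_i(f)=\sum_{v\in V}p_v\,(f(v)-v_i)^2+\sum_ec_e(\nabla_ef)^2,
\qquad
\Gamma(\mathcal G)=\sum_{i\in I}\min_fQ_i(f). \tag{3}
$$

We call $\Gamma(\mathcal G)$ the *smoothing cost*. The choice $f(v)=v_i$ gives $\Gamma(\mathcal G)\le W$. Our aim is to improve this to $O(\sqrt{dW})$.

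If all the masses $p_v$ are positive, then $Q_i$ has a unique minimizer $u_i$. In that case we set

$$
\theta_e=\nabla_eu_{i(e)}.
$$

This is the jump of a smoothed label across an edge that flips that same label.

### 4.1 Bound on the jumps

The first step shows that the VC dimension forces most of these jumps to be small.

**Theorem 2.** *If $V$ has VC dimension at most $d$ and all masses are positive, then*

$$
\sum_ec_e\theta_e^2\le5\,d^{3/5}W^{2/5}. \tag{4}
$$

*Proof.* See Appendix B. ∎

The proof considers the random walk defined by the weights. A large jump $\theta_e$ means that crossing $e$ carries information about the future value of coordinate $i(e)$, and Sauer's lemma limits the total information about any given set of coordinates. Bounding gradients by entropy in this way is a technique from the study of harmonic functions (see, e.g., Benjamini et al., 2015). What matters below is that the exponent of $W$ in (4) is strictly smaller than $1/2$.

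### 4.2 Recursion by halving the coordinates

For $S\subseteq I$, let $\mathcal G_S$ be the following weighted graph on $V|_S$. The mass of a vertex is the total mass of its preimages. The weight of an edge is *one half* of the total weight of the edges of $\mathcal G$ that project onto it.

If $S$ contains each coordinate independently with probability $1/2$, the expected total weight of $\mathcal G_S$ is $W/4$. The next result relates the smoothing costs of the two graphs. Its proof averages over $S$, in the spirit of bagging (Breiman, 1996).

**Theorem 3.** *If all masses are positive and $S$ is a uniformly random subset of $I$, then*

$$
\Gamma(\mathcal G)\le2\,\mathbb E\,\Gamma(\mathcal G_S)+\sum_ec_e\theta_e^2. \tag{5}
$$

*Proof.* For $i\in S$, let $f_i^S$ be the minimizer for coordinate $i$ in $\mathcal G_S$, regarded as a function on $V$. It satisfies $\nabla_ef_i^S=0$ whenever $i(e)\notin S$. Hence $\Gamma(\mathcal G_S)=\sum_{i\in S}q_i^S$, where

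$$
q_i^S=\sum_vp_v\,(f_i^S(v)-v_i)^2+\frac12\sum_ec_e(\nabla_ef_i^S)^2.
$$

Fix $i$ and let $F_i=\mathbb E[f_i^S\mid i\in S]$. If $i(e)\ne i$, the event $i(e)\in S$ has conditional probability $1/2$. The Cauchy–Schwarz inequality then gives

$$
(\nabla_eF_i)^2\le\tfrac12\,\mathbb E\big[(\nabla_ef_i^S)^2\mid i\in S\big].
$$

For the vertex terms and the edges with $i(e)=i$, we use Jensen's inequality. Writing $O_i(f)=\sum_{e:\,i(e)=i}c_e(\nabla_ef)^2$, we obtain

$$
Q_i(F_i)-\tfrac12O_i(F_i)\le\mathbb E[q_i^S\mid i\in S]=2\,\mathbb E\big[q_i^S\,\mathbb I\{i\in S\}\big]. \tag{6}
$$

Next we expand the quadratic $Q_i$ around its minimizer $u_i$ and discard nonnegative terms. Since $O_i(F_i)\le2O_i(F_i-u_i)+2O_i(u_i)$, this yields

$$
Q_i(F_i)\ge Q_i(u_i)+O_i(F_i-u_i)\ge Q_i(u_i)+\tfrac12O_i(F_i)-O_i(u_i). \tag{7}
$$

Combining (6) and (7) and summing over $i$ gives (5), because $\sum_iO_i(u_i)=\sum_ec_e\theta_e^2$. ∎

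Recursion (5) doubles the cost when it divides the weight by four, which is the scaling of $\sqrt W$. By Theorem 2, the additive terms form a geometric series. This leads to the main inequality of the section.

**Theorem 4.** *If $V$ has VC dimension at most $d$, then every weighted graph on $V$ satisfies*

$$
\Gamma(\mathcal G)\le40\sqrt{dW}. \tag{8}
$$

*Proof.* Mixing $p$ with a proportion $\varepsilon$ of the uniform distribution gives a graph whose cost is at least $(1-\varepsilon)\Gamma(\mathcal G)$. We may therefore assume that all masses are positive. If $W\le d$, then $\Gamma(\mathcal G)\le W\le\sqrt{dW}$. Otherwise, let $k\ge1$ be the integer such that $\sqrt{W/d}\le2^k<2\sqrt{W/d}$.

Starting from $\mathcal G_0=\mathcal G$, obtain $\mathcal G_{j+1}$ from $\mathcal G_j$ by a random halving. All these graphs have positive masses and VC dimension at most $d$. Their total weights satisfy $\mathbb EW_j=4^{-j}W$. Theorems 2 and 3, together with Jensen's inequality, give

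$$
\Gamma(\mathcal G)\le2^k\,\mathbb EW_k+\sum_{j<k}2^j\cdot5d^{3/5}(4^{-j}W)^{2/5}
=2^{-k}W+5d^{3/5}W^{2/5}\sum_{j<k}2^{j/5}.
$$

The first term is at most $\sqrt{dW}$. The sum is at most $2^{k/5}/(2^{1/5}-1)\le7.8\,(W/d)^{1/10}$, so the second term is at most $39\sqrt{dW}$. ∎

Bound (8) does not depend on the number of coordinates. For this reason, no logarithm appears in the results that follow.

## 5 Displacement bounds and optimal error rates

This section transfers Theorem 4 to arbitrary chains and input distributions, and then determines the minimax error.

### 5.1 Displacement under reversible drift

One step of the chain can change many labels. We split such a step into single flips without much increase in the VC dimension.

For $V\subseteq\{0,1\}^n$, let $\overline V$ be the set of *hybrids*

$$
(v_1,\dots,v_j,v'_{j+1},\dots,v'_n),\qquad v,v'\in V,\quad0\le j\le n.
$$

Two vectors of $V$ at Hamming distance $k$ are joined, through their hybrids, by a path of $k$ edges in $\overline V$.

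If $V$ has VC dimension at most $d$, then $\overline V$ has VC dimension at most $2d+1\le3d$. To see this, split any $2d+2$ coordinates into the first $d+1$ and the last $d+1$. On each group, choose a pattern that does not occur in $V$. Every hybrid agrees with a member of $V$ on at least one whole group, so no hybrid has both patterns.

**Theorem 5.** *Under (Rev), for every $\mu$ and every integer $t\ge0$,*

$$
\mathbb E\,\rho(h_0,h_t)\le350\,\Delta\sqrt{dt}. \tag{9}
$$

*Proof.* Fix $x_1,\dots,x_n\in\mathcal X$. Let $V$ be the set of traces of $\mathcal H$ on these points, and let $Z_s\in V$ be the trace of $h_s$. Write $\delta$ for the Hamming distance.

We define a weighted graph on $\overline V$. The mass vector $p$ is the law of $Z_0$. For each ordered pair $(v,v')$ in $V$, we add the weight

$$
t\,\delta(v,v')\,\mathbb P\{Z_0=v,\ Z_1=v'\}
$$

to each of the $\delta(v,v')$ edges of its hybrid path. The total weight is $W=t\,\mathbb E\,\delta(Z_0,Z_1)^2$.

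For any $f:\overline V\to\mathbb R$, inequality (1) and the Cauchy–Schwarz inequality along each path give

$$
\mathbb E\big(f(Z_t)-f(Z_0)\big)^2\le t\,\mathbb E\big(f(Z_1)-f(Z_0)\big)^2\le\sum_ec_e(\nabla_ef)^2.
$$

The labels are binary, so $\mathbb P\{h_0(x_i)\ne h_t(x_i)\}=\mathbb E(h_0(x_i)-h_t(x_i))^2$. By stationarity and the triangle inequality in $L_2$, this probability is at most

$$
\Bigg(2\Big(\sum_vp_v(f(v)-v_i)^2\Big)^{1/2}+\Big(\sum_ec_e(\nabla_ef)^2\Big)^{1/2}\Bigg)^2\le5\,Q_i(f).
$$

We minimize over $f$, sum over $i$, and apply Theorem 4 with dimension $3d$. The result is

$$
\mathbb E\,\delta(Z_0,Z_t)\le200\sqrt{3dt\;\mathbb E\,\delta(Z_0,Z_1)^2}.
$$

Now draw $x_1,\dots,x_n$ i.i.d. from $\mu$, independently of the chain. Given the chain, $\delta(Z_0,Z_s)$ is binomial with parameters $n$ and $\rho(h_0,h_s)$. Averaging over the points and using Jensen's inequality, we get

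$$
n\,\mathbb E\,\rho(h_0,h_t)\le200\sqrt{3dt\,(n^2\Delta^2+n)}.
$$

Dividing by $n$ and letting $n\to\infty$ proves (9), since $200\sqrt3<350$. ∎

Theorem 5 says that a reversible chain can keep a speed of order $\Delta$ in a VC class for only $O(d)$ steps, after which its motion is at most diffusive. Reversibility cannot be dropped. A half-plane that rotates at constant speed from a uniform initial angle is a stationary Markov chain, and under a rotation-invariant $\mu$ its displacement grows linearly until it reaches order one.

### 5.2 Minimax error

The displacement bound allows a window of order $(d/\Delta^2)^{1/3}$, instead of the window $\sqrt{d/\Delta}$ used against an adversary. For $\Delta=0$, the window below is $m=T$.

**Theorem 6.** *Under (Rev), Algorithm 1 with $m=\min\{T,\lceil(d/\Delta^2)^{1/3}\rceil\}$ satisfies*

$$
\mathbb P\{\widehat Y_T\ne Y_T\}\le\frac{15d}{T}+4215\,(d\Delta)^{2/3}.
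$$

*Proof.* We have $d/m\le d/T+(d\Delta)^{2/3}$. Every lag in (2) is at most $m-1\le(d/\Delta^2)^{1/3}$. By stationarity and Theorem 5, each displacement in (2) is at most $350(d\Delta)^{2/3}$. The claim follows from Theorem 1. ∎

The next result shows that this guarantee is optimal for each individual class.

**Theorem 7.** *There is a universal constant $c_0>0$ such that, for every class $\mathcal H$ of VC dimension $d\ge2$, every $T\ge1$, and every $\Delta\ge0$,*

$$
\mathcal E_T(\mathcal H,\Delta)\ge c_0\min\Big\{1,\ \frac dT+(d\Delta)^{2/3}\Big\}.
$$

*For the class of sets $\bigcup_{b=0}^{d-1}[b,b+s_b)$ with $s\in[0,1]^d$, the bound holds even if $\rho(h_0,h_1)\le\Delta$ is required almost surely.*

*Proof.* See Appendix C. ∎

Together, Theorems 6 and 7 give

$$
\mathcal E_T(\mathcal H,\Delta)=\Theta\Big(\min\Big\{1,\ \frac dT+(d\Delta)^{2/3}\Big\}\Big)
$$

with universal constants. The lower bound applies to learners that know $\mu$ and the transition kernel, whereas Algorithm 1 uses neither.

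The class in the second statement of Theorem 7 is, after rescaling, the one used for the adversarial lower bound by Helmbold and Long (1994). For the same class and the same bound on every step, the optimal long-run error is thus $\Theta(\sqrt{d\Delta})$ under adversarial drift and $\Theta((d\Delta)^{2/3})$ under reversible drift, whenever $d\Delta\le1$.

## 6 Extension to unknown drift rates and second moments

This section removes the need to know $\Delta$, and strengthens the displacement bound to second moments.

For the first extension we use the Weighted Majority algorithm of Littlestone and Warmuth (1994). On any sequence, it makes at most $3(M+\log_2N)$ mistakes if one of its $N$ experts makes at most $M$.

**Corollary 8.** *For every horizon $T\ge d$, there is a learner that does not depend on $\Delta$ and whose expected number of mistakes in the first $T$ rounds under (Rev) is*

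$$
O\big(d\log(eT/d)+T(d\Delta)^{2/3}\big).
$$

*Proof.* For $j=0,\dots,\lceil\log_2T\rceil$, let expert $j$ run Algorithm 1 with window $\min\{t,2^j\}$ at time $t$. Let $m$ be as in Theorem 6, and consider the smallest $j$ such that $2^j\ge m$. The lags of this expert are at most $2(m-1)$. As in the proof of Theorem 6, its error at time $t$ is $O(\min\{1,d/t\}+(d\Delta)^{2/3})$. We sum over $t$ and apply Weighted Majority. The term $\log_2N$ is absorbed because $\log(eT)\le d\log(eT/d)$. ∎

A metric space has *Markov type 2 with constant $M$* if

$$
\mathbb E\operatorname{dist}(\phi(\xi_0),\phi(\xi_t))^2\le M^2\,t\;\mathbb E\operatorname{dist}(\phi(\xi_0),\phi(\xi_1))^2
$$

for every finite stationary reversible chain, every map $\phi$ into the space, and every $t$.

We use the following theorem of Ding et al. (2013). Suppose that for each $\tau>0$ there is a 1-Lipschitz map into a Hilbert space that sends points at distance at least $\tau$ to points at distance at least $\tau/D$. Then the space has Markov type 2 with constant $O(D)$.

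**Corollary 9.** *For every $\mu$, the space $(\mathcal H,\rho)$ has Markov type 2 with constant $O(\sqrt d)$.*

*Proof.* Let $V$ be the set of traces on $n$ points, with the Hamming distance. We may assume that $|V|\ge2$. Given $\tau$, choose $W$ so that $B=40\sqrt{3dW}$ equals $\tau/9$. For $U:\overline V\to[0,1]^n$, consider

$$
\sum_vp_v\|U(v)-v\|_2^2+\sum_ec_e\|\nabla_eU\|_2^2,
$$

where $p$ is a probability vector and the edge weights add up to $W$. This expression is convex in $U$ and linear in $(p,c)$. By Theorem 4, its minimum over $U$ is at most $B$, because clipping to $[0,1]$ does not increase (3). The minimax theorem then provides a single $U$ such that

$$
\max_v\|U(v)-v\|_2^2+W\max_e\|\nabla_eU\|_2^2\le B.
$$

The hybrid paths show that $\sqrt{W/B}\,U$ is 1-Lipschitz on $V$. If $\delta(v,v')\ge9B$, then $\|U(v)-U(v')\|_2\ge3\sqrt B-2\sqrt B$. The rescaled images are thus at distance at least $\sqrt W=\tau/(360\sqrt{3d})$. Hence $V$ has Markov type 2 with constant $O(\sqrt d)$.

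Finally, we draw the points i.i.d. from $\mu$ and let $n\to\infty$. The normalized Hamming distances among finitely many concepts converge almost surely to their distances under $\rho$, so the inequality passes to the limit. ∎

The order $\sqrt d$ cannot be improved. A simple random walk on $\{0,1\}^d$ reaches an expected distance of order $d$ in $d$ steps.

## 7 Conclusion

When a target drifts according to a stationary reversible Markov chain, the VC dimension determines the minimax tracking error up to universal constants. The long-run error is of order $(d\Delta)^{2/3}$, and a one-inclusion predictor on a sliding window attains it. The improvement over adversarial drift comes from a geometric property shared by all VC classes, in which reversible chains move diffusively with constant $O(\sqrt d)$.

The results assume a fixed input distribution and noise-free labels, and the predictor is not computationally efficient in general. We do not know whether the same rate holds when the input distribution also drifts reversibly.

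## Appendix A. Proof of Theorem 1

We first bound the out-degrees. For all $s$ and $k$,

$$
\sum_{j\le k}\binom sj\le8^k\sum_j\binom sj8^{-j}=8^k(9/8)^s.
$$

Suppose that $V_k$ shatters $s$ coordinates. Every pattern on them is within distance $k$ of a pattern of $V$, so Sauer's lemma gives $2^s\le8^{d+k}(9/8)^{2s}$. This implies $s\le5(d+k)$. The orientation chosen for $V_k$ therefore has out-degrees at most $5(d+k)$.

Let $y\in\{0,1\}^m$ be at distance exactly $k$ from $V$. Each edge at $y$ is oriented according to $V_k$ or $V_{k+1}$. Hence

$$
\operatorname{outdeg}(y)\le5(d+k)+5(d+k+1)\le15d+10k. \tag{10}
$$

We now condition on the targets. Let $\mathbf z$ be the tuple of the $m$ labeled examples in the window, including $(X_T,Y_T)$. Its entries are independent. Let $\ell_t(\mathbf z)$ be the probability, over the random ordering, that the edge at the true label vector in the direction of example $t$ points away from that vector. The error probability of the algorithm is $\mathbb E\,\ell_T(\mathbf z)$.

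Let $\mathbf z^{(t)}$ be obtained from $\mathbf z$ by exchanging the entries $t$ and $T$. Since the ordering is uniform, $\ell_T(\mathbf z^{(t)})=\ell_t(\mathbf z)$. The laws of examples $t$ and $T$ are at total variation distance $\rho(h_t,h_T)$. The laws of $\mathbf z$ and $\mathbf z^{(t)}$ are then within $2\rho(h_t,h_T)$ of each other, and

$$
\mathbb E\,\ell_T(\mathbf z)\le\mathbb E\,\ell_t(\mathbf z)+2\rho(h_t,h_T). \tag{11}
$$

The distance from the true label vector to $V$ is at most its distance to the trace of $h_T$. The latter has mean $\sum_t\rho(h_t,h_T)$. By (10),

$$
\sum_t\mathbb E\,\ell_t(\mathbf z)\le15d+10\sum_t\rho(h_t,h_T).
$$

Averaging (11) over the window, and then over the targets, gives (2). ∎

## Appendix B. Proof of Theorem 2

The proof compares the smoothed labels at all dyadic scales. We first bound their change between consecutive scales, then derive an entropy inequality, and finally add up the scales.

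**Smoothed labels.** Write $\langle f,g\rangle=\sum_vp_vf(v)g(v)$ and $b_i(v)=v_i$. Set $r_{vv'}=c_e/p_v$ if $e=\{v,v'\}$ is an edge, and $r_{vv'}=0$ otherwise. The generator

$$
Lf(v)=\sum_{v'}r_{vv'}\big(f(v')-f(v)\big)
$$

satisfies $\langle f,-Lg\rangle=\sum_ec_e\nabla_ef\,\nabla_eg$. For $\lambda>0$, the resolvent

$$
R_\lambda=(\mathrm{Id}-\lambda L)^{-1}=\int_0^\infty e^{-s}e^{s\lambda L}\,ds
$$

is a stochastic matrix and is self-adjoint for $\langle\cdot,\cdot\rangle$.

By the first-order optimality condition, $u_i^\lambda=R_\lambda b_i$ minimizes

$$
\langle f-b_i,f-b_i\rangle+\lambda\sum_ec_e(\nabla_ef)^2.
$$

It takes values in $[0,1]$. Let $\theta_e^\lambda=\nabla_eu^\lambda_{i(e)}\in[-1,1]$, so that $\theta_e^1=\theta_e$. Comparison with $f=0$ gives $\lambda c_e(\theta_e^\lambda)^2\le1$. Hence

$$
\sum_ec_e|\theta_e^\lambda|^3\to0\quad\text{as }\lambda\to\infty. \tag{12}
$$

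**Change between scales.** Fix $\lambda$ and define

$$
a_i=|b_i-u_i^{2\lambda}|=(2b_i-1)(b_i-u_i^{2\lambda}),
$$

which takes values in $[0,1]$. Since $b_i-u_i^{2\lambda}=-2\lambda Lu_i^{2\lambda}$ and $\nabla_eb_i=\mathbb I\{i(e)=i\}$, we have

$$
\sum_i\sum_vp_v\,a_i(v)=4\lambda\sum_ec_e\theta_e^{2\lambda}\le4\lambda W. \tag{13}
$$

The resolvent identity gives

$$
R_\lambda-R_{2\lambda}=R_\lambda(-\lambda L)R_{2\lambda}=\tfrac12R_\lambda(\mathrm{Id}-R_{2\lambda}).
$$

The entries of $R_\lambda$ are nonnegative, so $|u_i^\lambda-u_i^{2\lambda}|\le\frac12R_\lambda a_i$ at every vertex. For every edge $e$, it follows that

$$
R_\lambda a_{i(e)}(e^-)+R_\lambda a_{i(e)}(e^+)\ge2\,|\theta_e^\lambda-\theta_e^{2\lambda}|. \tag{14}
$$

**Entropy inequality.** Fix $A\subseteq I$. Let $\nu_v$ be the law of $z|_A$ when $z$ is drawn from $R_\lambda(v,\cdot)$, and let $H(v)$ be its Shannon entropy. The identity $(\mathrm{Id}-\lambda L)R_\lambda=\mathrm{Id}$ gives

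$$
\Big(1+\lambda\sum_{v'}r_{vv'}\Big)\nu_v=\mathbf 1_{v|_A}+\lambda\sum_{v'}r_{vv'}\,\nu_{v'},
$$

where $\mathbf 1_{v|_A}$ is the point mass at $v|_A$. Thus $\nu_v$ is a mixture of this point mass and the laws at the neighbors of $v$.

For any mixture $\nu=\sum_j\alpha_j\nu_j$ with positive weights,

$$
\operatorname{Ent}(\nu)=\sum_j\alpha_j\big[\operatorname{Ent}(\nu_j)+\operatorname{KL}(\nu_j\,\|\,\nu)\big].
$$

We apply this to $\nu_v$ and discard the nonnegative term of the point mass. This yields

$$
(\mathrm{Id}-\lambda L)H(v)\ge\lambda\sum_{v':\,r_{vv'}>0}r_{vv'}\operatorname{KL}(\nu_{v'}\,\|\,\nu_v).
$$

Under $\nu_v$, a coordinate $i\in A$ equals one with probability $u_i^\lambda(v)$. If $e=\{v,v'\}$ and $i(e)\in A$, Pinsker's inequality therefore gives $\operatorname{KL}(\nu_{v'}\|\nu_v)\ge2(\theta_e^\lambda)^2$. Define

$$
g_i(v)=\frac1{p_v}\sum_{e\ni v,\ i(e)=i}c_e(\theta_e^\lambda)^2.
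$$

We have shown that $(\mathrm{Id}-\lambda L)H\ge2\lambda\sum_{i\in A}g_i$ at every vertex. Applying the nonnegative matrix $R_\lambda$, we obtain, for every $v$ and every $A$,

$$
2\lambda\sum_{i\in A}R_\lambda g_i(v)\le H(v)\le\log\big|V|_A\big|\le5\,d^{9/10}|A|^{1/10}. \tag{15}
$$

For $|A|\le d$, the last inequality follows from $\log\big|V|_A\big|\le|A|$. For $|A|>d$, it follows from Sauer's lemma and the bound $1+\log y\le5y^{1/10}$ for $y\ge1$.

**Sum over scales.** Since (15) holds for all pairs $(v,A)$, the set $A$ may be chosen depending on $v$. Draw $v$ from $p$, and include each $i$ in $A$ independently with probability $a_i(v)$. By (13), $\mathbb E|A|\le4\lambda W$. Taking expectations in (15) and using Jensen's inequality gives

$$
2\lambda\sum_i\langle a_i,R_\lambda g_i\rangle\le5\,d^{9/10}(4\lambda W)^{1/10}.
$$

By self-adjointness and (14),

$$
\sum_i\langle a_i,R_\lambda g_i\rangle
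=\sum_ec_e(\theta_e^\lambda)^2\big[R_\lambda a_{i(e)}(e^-)+R_\lambda a_{i(e)}(e^+)\big]
\ge2\sum_ec_e(\theta_e^\lambda)^2\,|\theta_e^\lambda-\theta_e^{2\lambda}|.
$$

The convexity of $|x|^3$ implies $|x|^3-|y|^3\le3x^2|x-y|$. Combining this with the last two displays, we get

$$
\sum_ec_e\big(|\theta_e^\lambda|^3-|\theta_e^{2\lambda}|^3\big)\le\frac{15}{4}\,4^{1/10}\,\lambda^{-9/10}\,d^{9/10}W^{1/10}.
$$

We sum over $\lambda=1,2,4,\dots$ The left side telescopes, and (12) gives

$$
\sum_ec_e|\theta_e|^3\le\frac{15\cdot4^{1/10}}{4\,(1-2^{-9/10})}\,d^{9/10}W^{1/10}\le10\,d^{9/10}W^{1/10}.
$$

Finally, Hölder's inequality yields

$$
\sum_ec_e\theta_e^2\le W^{1/3}\Big(\sum_ec_e|\theta_e|^3\Big)^{2/3}\le10^{2/3}\,d^{3/5}W^{2/5}.
$$

Since $10^{2/3}<5$, this proves (4). ∎

## Appendix C. Proof of Theorem 7

**Construction.** Let $k=d-1$. The distribution $\mu$ is supported on $k$ blocks of $r$ ordered points, each point of mass $\alpha$, and on one extra point that carries the remaining mass. We write $\beta=r\alpha$ for the mass of a block.

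A state is a vector $z\in\{0,\dots,r\}^k$. Its target assigns label one to the first $z_b$ points of each block $b$, and label zero to the rest of the support. For $r=1$, these labelings are realized on a shattered set by every class of VC dimension $d$. For arbitrary $r$, they are realized by the class of unions of intervals in the statement.

At each step, with probability $q$, the chain selects a block uniformly and adds a uniform sign $\pm1$ to its coordinate. A move out of $\{0,\dots,r\}$ is rejected. The transition matrix is symmetric, so the chain is stationary and reversible under the uniform law. We extend it to all integer times. It satisfies

$$
\rho(h_0,h_1)\le\alpha,\qquad\mathbb E\,\rho(h_0,h_1)^2\le q\alpha^2.
$$

**The term $d/T$.** Take $q=0$, $r=1$, and $\alpha=1/(2\max\{T,k\})$. Each block is absent from the first $T-1$ examples with probability at least $1/2$. In that case its label is a fair coin given the data. Every learner thus has error at least $k\alpha/4=\min\{1,k/T\}/8$.

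**The term $(d\Delta)^{2/3}$.** We may assume that $0<\Delta\le1/k$, because a process that is admissible for $1/k$ is admissible for every larger value. Set $\beta=(\Delta^2/k)^{1/3}$, so that $\Delta\le\beta\le1/k$. We use one of two choices of parameters.

- For a general class, take $r=1$, $\alpha=\beta$, and $q=\Delta^2/\beta^2$.
- For the unions of intervals, take $r=\lceil\beta/\Delta\rceil$, $\alpha=\beta/r\in[\Delta/2,\Delta]$, and $q=1$.

Both choices satisfy $\Delta^2/4\le q\alpha^2\le\Delta^2$. With the second, every step is at most $\Delta$.

Let $w=\lceil1/(2\beta)\rceil$ and fix a block $b$. Let $E$ be the event that no instance $X_t$ with $T-w<t<T$ falls in this block. This event is independent of the chain, and $\mathbb P(E)\ge1-(w-1)\beta\ge1/2$.

We condition on the following variables:

- the instances before time $T$ and the randomness of the learner;
- the chain up to time $T-w$;
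- the block selected at each step, and the trajectories of the other blocks.

On $E$, these variables determine the prediction that the learner would make at each point of block $b$. The coordinate of that block at time $T$ is obtained from its value at time $T-w$ by $J$ fresh moves, where $J$ is the number of times that the block is selected. Unconditionally, $J$ is binomial with parameters $w$ and $q/k$.

Let $\zeta$ and $\zeta'$ be two conditionally independent copies of this final coordinate. Their labelings differ on $|\zeta-\zeta'|$ points, and at each of these points the prediction is wrong for one of them. Therefore

$$
\mathbb P\{\widehat Y_T\ne Y_T,\ X_T\in\text{block }b\}\ge\mathbb P(E)\,\frac\alpha2\,\mathbb E|\zeta-\zeta'|\ge\frac\alpha4\,\mathbb E|\zeta-\zeta'|. \tag{16}
$$

By reversibility, given $J$, the pair $(\zeta,\zeta')$ is distributed as the stationary one-block walk at times $0$ and $2J$. This walk has the eigenfunction

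$$
\psi(j)=\cos\frac{\pi(j+1/2)}{r+1},\qquad\text{with eigenvalue }\ \gamma=\cos\frac{\pi}{r+1}.
$$

The mean square of $\psi$ under the uniform law is $1/2$. Hence $\mathbb E(\psi(\zeta)-\psi(\zeta'))^2=1-\mathbb E\gamma^{2J}$.

Since $1-\gamma^2=\sin^2(\pi/(r+1))\ge4/(r+1)^2\ge1/r^2$, we have

$$
\mathbb E\gamma^{2J}=\Big(1-\frac qk(1-\gamma^2)\Big)^w\le\exp\Big(-\frac{wq\alpha^2}{k\beta^2}\Big)\le\exp\Big(-\frac{\Delta^2}{8k\beta^3}\Big)=e^{-1/8}.
$$

In addition, $(\psi(\zeta)-\psi(\zeta'))^2\le2|\psi(\zeta)-\psi(\zeta')|\le2\pi|\zeta-\zeta'|/r$. It follows that $\mathbb E|\zeta-\zeta'|\ge r(1-e^{-1/8})/(2\pi)$. Summing (16) over the blocks gives

$$
\mathbb P\{\widehat Y_T\ne Y_T\}\ge\frac{1-e^{-1/8}}{8\pi}\,k\beta\ge\frac{(k\Delta)^{2/3}}{220}.
$$

The theorem follows by taking the larger of the two lower bounds and using $k\ge d/2$. ∎
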